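\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Approximate pure Nash equilibria in polynomial\\ congestion games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider unweighted congestion games whose latency functions are polynomials of constant
maximum degree $d$ with non-negative coefficients. Caragiannis, Fanelli, Gravin, and Skopalik
showed how to find a polynomially long sequence of best-response moves that ends at a
$(2+\epsilon)$-approximate pure Nash equilibrium when $d=1$, and at a $d^{O(d)}$-approximate
one when $d\geq 2$. We give a short, self-contained proof of this result, using a simpler
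algorithm. All players follow the same rule, which depends on one decreasing threshold. The
analysis needs neither a partition of the players by cost nor an induction over phases. For $n$
players and any constant $d$, the algorithm makes $O(n^3/\epsilon^2)$ moves from any initial
state.
\end{abstract}

\section{Introduction}\label{sec:intro}

A pure Nash equilibrium is an outcome of a game that no player wishes to leave on her own.
Every congestion game has one, and the players will reach one if they keep improving their
strategies for long enough. This may take exponentially many steps. It is therefore natural to
settle for a $\rho$-approximate equilibrium, where no player can reduce her cost by a factor
larger than $\rho$.

The basic positive result about such equilibria in non-symmetric games is due to Caragiannis,
Fanelli, Gravin, and Skopalik \cite{CFGS11}. If the latency functions are polynomials of
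constant degree with non-negative coefficients, then polynomially many well-chosen best
responses suffice to reach a constant $\rho$. The purpose of this paper is to prove this result
more simply.

\medskip\noindent{\bf Problem statement and related work.}
In a congestion game, each player selects a set of resources and pays the sum of their
latencies, and the latency of a resource grows with the number of its users. Rosenthal
\cite{R73} proved the existence of equilibria by means of a potential function. Fabrikant et
al.\ \cite{FPT04} showed that finding one is {\sf PLS}-complete, and Ackermann et al.\
\cite{ARV08} showed the same for linear latencies. For unrestricted latencies, Skopalik and
V\"ocking \cite{SV08} extended the hardness to $\rho$-approximate equilibria. On the other
hand, Chien and Sinclair \cite{CS07} proved fast convergence to $(1+\epsilon)$-approximate
equilibria in symmetric games whose latencies have bounded jumps.

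For games with $n$ players, maximum degree $d$, and any constant $\psi>0$, the algorithm of
\cite{CFGS11} achieves $\rho=2+O(n^{-\psi})$ if $d=1$ and $\rho\in d^{O(d)}$ if $d\geq 2$,
within $O(n^{5\psi+3d+3})$ moves. It sorts the players into blocks according to what they would
pay if they were alone. In each phase, one block makes moves that improve by a large factor,
while the next block makes moves that improve by a factor close to $1$. The analysis treats the
two blocks separately, compares their potentials through an auxiliary state, and tracks the
error of each player by induction over the phases. For $d\geq 2$, it also uses a bound on the
price of anarchy from \cite{CKS11}.

Later work has retained this design with two kinds of moves. Caragiannis et al.\ \cite{CFGS15}
and Giannakopoulos et al.\ \cite{GNS18} adapted it to weighted games. Feldotto et al.\
\cite{FGS14} improved the guarantees for polynomial latencies through sharper bounds on the
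potential. Skopalik and Vijayalakshmi \cite{SV20} reached $1.61+\epsilon$ for linear latencies
by letting some players respond to modified latencies.

\medskip\noindent{\bf Our contribution.}
We obtain all the guarantees of the main theorem of \cite{CFGS11}, for the same class of games,
by a different algorithm that also makes only best-response moves. For constant $d$, the number
of moves drops to $O(n^{2\psi+3})$. We do not match the smaller factors of \cite{FGS14,SV20}.

The new ingredient is an additive margin. Call a player \emph{$\delta$-safe} if she would
satisfy the $\rho$-approximate equilibrium condition even after $\delta$ is added to her cost.
In a phase with threshold $\delta$, players who are not $\delta$-safe move as long as their
gains are not tiny compared to $\delta$. Then the $\delta$-safe players retire, and $\delta$
decreases. A player with a very low cost is never $\delta$-safe, while a player with a very
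high cost is $\delta$-safe unless she can improve by a factor of about $\rho$. So one rule
replaces both kinds of moves, and the analysis never has to tell the two kinds of players
apart. Two inequalities then bound the effect of the \emph{entire remaining execution} at once.
That effect fits within the margin of the retired players, so no error accumulates.

Several ideas come from earlier work. We take from \cite{CFGS11} the use of phases of
decreasing scale, the plan of playing an upper bound on the potential of the moving players
against their last moves, the last-move estimate itself (their Lemma~4.2), and the
resource-by-resource estimate for players who no longer move (in their Lemma~4.5). Retiring
players dynamically, and starting from an arbitrary state, appear in \cite{CFGS15}. Bounding
the potential with an additive term for the players' possible gains is due to \cite{FGS14}. It
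rests on a smoothness inequality in the sense of Roughgarden \cite{R09}, which is used for
subgames in \cite{SV20}. Scaling is also a familiar device in approximate local search
\cite{OPS04}. Apart from the defining property of Rosenthal's potential, everything we use is
proved below.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:prelim} fixes the notation and states an elementary inequality, which is
verified in the appendix. Section~\ref{sec:algorithm} presents the algorithm and
Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:open} contains some closing remarks.

\section{Definitions and preliminaries}\label{sec:prelim}

A \emph{congestion game} has a set $N$ of $n$ players and a finite set $E$ of resources. Player
$u$ has a set $\Sigma_u$ of \emph{strategies}, each a subset of $E$. A \emph{state}
$S=(s_u)_{u\in N}$ specifies a strategy for every player, and $n_e(S)$ is the number of players
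whose strategies contain $e$. The \emph{cost} of $u$ is $c_u(S)=\sum_{e\in s_u}f_e(n_e(S))$.
Throughout, every \emph{latency function} $f_e$ is a polynomial of degree at most $d$ with
non-negative coefficients, where $d\geq 1$. Hence, $f_e$ is non-decreasing and
\begin{equation}\label{eq:growth}
f_e(x+1)\leq 2^d f_e(x)\quad\text{for all } x\geq 1,\qquad\qquad f_e(n)\leq n^d f_e(1).
\end{equation}

We write $(S_{-u},s)$ for the state in which $u$ has switched to strategy $s$. The
\emph{best-response cost} and the \emph{gain} of $u$ are
\[
c^*_u(S)=\min_{s\in\Sigma_u}c_u(S_{-u},s)\qquad\text{and}\qquad g_u(S)=c_u(S)-c^*_u(S).
\]
In a \emph{best-response move} (briefly, a \emph{move}), a player with positive gain switches to
a strategy that attains this minimum. A state $S$ is a \emph{$\rho$-approximate equilibrium} if
$c_u(S)\leq\rho\, c^*_u(S)$ for every player $u$.

Rosenthal's \emph{potential} \cite{R73} is $\Phi(S)=\sum_{e\in E}\sum_{j=1}^{n_e(S)}f_e(j)$. We
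also apply this formula to \emph{partial states}, from which some players are absent. Adding a
player to a partial state raises $\Phi$ by exactly the cost she then pays. Consequently, a move
lowers $\Phi$ by exactly the gain of the mover.

Our approximation guarantee comes from the next inequality.

\begin{lemma}\label{lem:smooth}
Let $\theta_1=2$ and $\theta_d=(2d+1)^{d+1}$ for $d\geq 2$. Let $h$ be a polynomial of degree at
most $d$ with non-negative coefficients, and let $H(x)=\sum_{j=1}^x h(j)$. Then, for all
integers $a,b\geq 0$,
\[
H(a)-\theta_d H(b)\leq a\,h(a)-b\,h(a+1).
\]
\end{lemma}

\section{The algorithm}\label{sec:algorithm}

Given $\epsilon\in(0,1]$, set
\[
\rho=\theta_d+\epsilon\qquad\text{and}\qquad K=2^{d+2}\rho^2n/\epsilon.
\]
Note that $\rho>2$ and $K>2n$. A player $u$ is \emph{$\delta$-safe} at state $S$ if
\[
c_u(S)+\delta\leq\rho\,c^*_u(S).
\]
Algorithm~\ref{alg} maintains the current state $S$ and a set $A$ of \emph{active} players.

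\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A congestion game of maximum degree $d$, any state $S$, and $\epsilon\in(0,1]$}
\Output{The final state $S$}
Let each player in turn make one move, if her gain is positive\;\label{line:open}
$A\leftarrow N$\;
\While{some player in $A$ has positive gain}{
  $\delta\leftarrow\max_{u\in A}g_u(S)$\;
  \While{some $u\in A$ is not $\delta$-safe and has $g_u(S)>\delta/K$}{
    $u$ makes a best-response move\;
  }
  Remove all $\delta$-safe players from $A$\;
}
\caption{Best responses with an additive margin.}\label{alg}
\end{algorithm}

An iteration of the outer loop is a \emph{phase}, and $\delta_i>0$ denotes the value of $\delta$
in phase $i$. A player who is removed from $A$ \emph{retires} and never moves again. Each phase
is finite, because moves decrease the potential.

Suppose that $u$ is still active after phase $i$, which ends at state $S$. Since she is not
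$\delta_i$-safe and the inner loop has stopped, we have $g_u(S)\leq\delta_i/K$ and
$(\rho-1)c^*_u(S)<g_u(S)+\delta_i$. Therefore,
\begin{equation}\label{eq:end}
c^*_u(S)<2\delta_i,\qquad\text{and}\qquad\delta_{i+1}\leq\delta_i/K\quad\text{if there is a phase } i+1.
\end{equation}

\section{Analysis of the algorithm}\label{sec:analysis}

We now prove the following theorem.

\begin{theorem}\label{thm:main}
Consider a congestion game with $n$ players whose latency functions are polynomials of degree at
most $d$ with non-negative coefficients. For every $\epsilon\in(0,1]$ and every initial state,
Algorithm~\ref{alg} computes a $\rho$-approximate equilibrium, where $\rho=\theta_d+\epsilon$,
using at most $n+(2d+1)2^{d+3}\rho^3n^3/\epsilon^2$ best-response moves.

In particular, for constant $d$ and $\psi>0$, the choice $\epsilon=n^{-\psi}$ gives
$\rho=2+n^{-\psi}$ if $d=1$ and $\rho\in d^{O(d)}$ if $d\geq 2$, with $O(n^{2\psi+3})$ moves.
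\end{theorem}

The proof has three steps. Lemma~\ref{lem:key} shows that the players who move from phase $i$
onwards account for little potential. From this, Lemma~\ref{lem:moves} derives the number of
moves and Lemma~\ref{lem:approx} the approximation guarantee.

Let $S$ be the state at the beginning of some phase, and let $T=(t_u)_{u\in N}$ be the state at
any later moment. Let $R$ be the set of players who move in between, and let $Z$ be the partial
state formed by the other players. Define
\[
X=\Phi(S)-\Phi(Z)\qquad\text{and}\qquad Y=\Phi(T)-\Phi(Z).
\]
Then $X-Y$ is the total gain of the moves from $S$ to $T$, so $0\leq Y\leq X$. For a resource
$e$, let $z_e=n_e(Z)$, and let $a_e$ and $b_e$ be the numbers of players of $R$ who use $e$ in
$S$ and in $T$, respectively. The polynomial $h_e(x)=f_e(z_e+x)$ has degree at most $d$ and
non-negative coefficients. With $H_e(x)=\sum_{j=1}^x h_e(j)$, we have
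\[
X=\sum_{e\in E}H_e(a_e)\qquad\text{and}\qquad Y=\sum_{e\in E}H_e(b_e).
\]

\begin{lemma}\label{lem:key}
If $S$ is the state at the beginning of phase $i$, then $X\leq 2\rho n\delta_i/\epsilon$.
\end{lemma}

\begin{proof}
Every player of $R$ is active at $S$, so her gain there is at most $\delta_i$. If she alone
switched to $t_u$, she would pay at most $h_e(a_e+1)$ for each $e\in t_u$. By
Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:first}
X-\theta_dY\leq\sum_{e\in E}\big(a_eh_e(a_e)-b_eh_e(a_e+1)\big)
\leq\sum_{u\in R}\big(c_u(S)-c_u(S_{-u},t_u)\big)\leq n\delta_i.
\end{equation}

Next, consider the last move of $u\in R$ before $T$. Let $\gamma_u$ be its gain and $y_u$ her
cost right after it. She was not $\delta$-safe just before this move, for some
$\delta\leq\delta_i$. Hence $(y_u+\gamma_u)+\delta_i>\rho y_u$, that is,
$(\rho-1)y_u<\gamma_u+\delta_i$.

Build $T$ from $Z$ by adding the players of $R$ in the order of their last moves. When $u$ is
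added, everyone present has the same strategy as at the time of her last move, so the potential
rises by at most $y_u$. Thus $Y\leq\sum_{u\in R}y_u$, and
\begin{equation}\label{eq:second}
(\rho-1)Y\leq\sum_{u\in R}(\gamma_u+\delta_i)\leq X-Y+n\delta_i,
\qquad\text{that is,}\qquad\rho Y\leq X+n\delta_i.
\end{equation}
Adding $\rho$ times \eqref{eq:first} to $\theta_d$ times \eqref{eq:second} eliminates $Y$ and
gives $\epsilon X\leq(\rho+\theta_d)n\delta_i\leq 2\rho n\delta_i$.
\end{proof}

\begin{lemma}\label{lem:moves}
There are at most $(2d+1)n$ phases, and each has at most $2\rho nK/\epsilon$ moves.
\end{lemma}

\begin{proof}
Each move of phase $i$ gains more than $\delta_i/K$. By Lemma~\ref{lem:key}, these gains add up
to at most $2\rho n\delta_i/\epsilon$. This proves the second claim.

For the first claim, let $u$ be an active player with gain $\delta_i$ at the state $S$ that
begins phase $i$. Because of line~\ref{line:open}, her strategy in $S$ was a best response at
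some state $U$. By \eqref{eq:growth}, the cost of any fixed strategy varies by a factor of at
most $n^d$ over all states. So, for every state $T$,
\[
\delta_i\leq c_u(S)\leq n^dc^*_u(U)\leq n^{2d}c^*_u(T).
\]
If $u$ were still active after phase $i+2d$, then \eqref{eq:end} and $K>2n$ would give
$\delta_i<2n^{2d}\delta_{i+2d}\leq 2(n/K)^{2d}\delta_i<\delta_i$, which is absurd. Hence some
player retires during any $2d+1$ consecutive phases.
\end{proof}

\begin{lemma}\label{lem:approx}
The final state $T$ is a $\rho$-approximate equilibrium.
\end{lemma}

\begin{proof}
Players who never retire have zero gain at $T$. Let $v$ be a player who retires at the end of
phase $i$, at state $S$, where she is $\delta_i$-safe. If this is the last phase, then $T=S$ and
we are done. Otherwise $S$ begins phase $i+1$. We use the notation above for $S$ and $T$, and
note that $v\notin R$.

Fix $s\in\Sigma_v$ and compare the latency of a resource $e\in s$ at $(S_{-v},s)$ and at
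$(T_{-v},s)$. It can rise only if $b_e>a_e$. In that case $b_e\geq 1$, and by \eqref{eq:growth}
it rises by at most
\[
f_e(z_e+b_e+1)\leq 2^dh_e(b_e)\leq 2^dH_e(b_e).
\]
Symmetrically, it falls by at most $2^dH_e(a_e)$. Since $Y\leq X$, the cost of every strategy of
$v$ changes by at most $2^dX$ between $S$ and $T$. Therefore,
\[
c_v(T)-\rho\,c^*_v(T)\leq c_v(S)-\rho\,c^*_v(S)+(1+\rho)2^dX\leq-\delta_i+2^{d+1}\rho X.
\]
By Lemma~\ref{lem:key} for phase $i+1$, the definition of $K$, and \eqref{eq:end}, we have
$2^{d+1}\rho X\leq K\delta_{i+1}\leq\delta_i$. Hence $c_v(T)\leq\rho\,c^*_v(T)$.
\end{proof}

Line~\ref{line:open} makes at most $n$ moves, and by Lemma~\ref{lem:moves} the phases make at
most $(2d+1)n\cdot 2\rho nK/\epsilon=(2d+1)2^{d+3}\rho^3n^3/\epsilon^2$. Together with
Lemma~\ref{lem:approx}, this proves Theorem~\ref{thm:main}.

\section{Discussion and open problems}\label{sec:open}

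The algorithm needs $O(n)$ best-response computations per move and per phase, and each threshold
$\delta_i$ is just the difference of two costs. So, for constant $d$, its running time is
polynomial in the input size and $1/\epsilon$ whenever best responses can be computed in
polynomial time. This is the case for explicitly listed strategies and for network games.

We have not optimized $\theta_d$ for $d\geq 2$. The proof works unchanged with any constant
$\theta_d\geq 2$ for which Lemma~\ref{lem:smooth} holds. It would be interesting to know whether
an additive margin also shortens the analyses for modified latencies \cite{SV20} and for
weighted games \cite{CFGS15,GNS18}. In both settings, a move no longer lowers a common potential
by exactly its gain in general, so our argument does not apply as it stands. The question from
\cite{CFGS11} of whether $(1+\epsilon)$-approximate equilibria of linear congestion games can be
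computed in polynomial time is not addressed here.

\appendix
\section{Proof omitted from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The inequality is linear in $h$, so we may take $h(x)=x^k$ with $0\leq k\leq d$. For $k=0$, it
reads $a-\theta_db\leq a-b$. For $k\geq 1$, the bound $j^k\leq a^{k-1}j$ for $1\leq j\leq a$
gives $H(a)\leq a^k(a+1)/2$. It therefore suffices to show that
\begin{equation}\label{eq:mono}
b(a+1)^k\leq\tfrac12a^k(a-1)+\theta_dH(b).
\end{equation}
Both terms on the right are non-negative, so we may assume that $b\geq 1$.

If $d=1$, the right side of \eqref{eq:mono} minus the left side equals
$\frac12(a-b)(a-b-1)+\frac12b(b-1)$, which is non-negative for integers $a$ and $b$.

Let $d\geq 2$. If $a>2db$, then $(1+1/a)^k\leq\exp(1/2)<2$ and $2b\leq(a-1)/2$, so
$b(a+1)^k\leq 2ba^k\leq\frac12a^k(a-1)$. If $a\leq 2db$, then $a+1\leq(2d+1)b$. Since
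$H(b)\geq\int_0^bx^k\,dx=b^{k+1}/(k+1)$, we obtain
$b(a+1)^k\leq(2d+1)^kb^{k+1}\leq(2d+1)^d(d+1)H(b)\leq\theta_dH(b)$.
\end{proof}

\end{document}
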